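# How many trees does conditional copula BART need? Exact rates and a log-star threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of trees in a Bayesian additive regression trees (BART) model is usually chosen by trial. We study this choice for the conditional copula model of Basu, Leisen, Villa and Wilson, which combines a loss-based tree prior with a separate variance for each tree. We assume known margins, $\alpha$-Hölder dependence on $d$ covariates with $\alpha\le1$, and a variance hyperprior with enough mass near zero. The inverse-gamma prior qualifies when $\alpha\le d/2$. For true functions satisfying a roughness condition, which is generic when $\alpha<1$, and for any number of trees $m\le\log^*n+O(1)$, we prove that the posterior error has exact order $(L_m(n)/n)^{\alpha/(2\alpha+d)}$, where $L_m$ is the $m$-fold iterated logarithm. In this range the minimax rate is therefore attained, with no logarithmic loss, if and only if $m\ge\log^*n-O(1)$. The same threshold governs pointwise credible intervals. At the threshold they have minimax length, and a constant inflation gives any prescribed average coverage below one. When $\log^*n-m\to\infty$, their average coverage tends to zero under every constant inflation.

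## 1 Introduction

Conditional copulas describe how the dependence between random variables changes with covariates (Patton, 2006). The copula parameter has been estimated by local likelihood (Acar et al., 2011) and by a regression tree (Bonacina et al., 2025). Recently, Basu et al. (2025) modelled it by BART (Chipman et al., 2010), using the loss-based tree prior of Serafini et al. (2024). They assess the fit by its error and by the average coverage of its pointwise credible intervals. They choose the number of trees by refitting, and name a principled choice as their main open problem. Other recent work places a prior on this number (Bhandari et al., 2026) or lets it tend to infinity (McCartan and Huang, 2026).

Posterior contraction rates for BART were obtained by Linero and Yang (2018), Ročková and van der Pas (2020) and Jeong and Ročková (2023), and for non-Gaussian responses by Saha (2023). On a Hölder class these bounds exceed the minimax rate by a power of $\log n$, whatever the number of trees. Such factors can be real. Castillo and Ročková (2021) proved this for Bayesian CART in the supremum norm. They also affect inference: Rousseau and Szabó (2020) showed that credible balls of sieve priors can have vanishing coverage unless they are inflated by $\sqrt{\log n}$. As a remedy they suggested the block priors of Gao and Zhou (2016), which reach the exact minimax rate by giving separate variances to prescribed blocks of a fixed basis.

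The model of Basu et al. (2025) has a related feature. Unlike standard BART, it gives each tree its own variance. Its trees are exchangeable, however, and their partitions are unknown, so the prior assigns no tree to any particular resolution.

In this article we show that the posterior makes this assignment itself, and we determine what it gains. Under the assumptions of Section 4, which include known margins and a rough Hölder truth, each additional tree replaces the logarithmic term in the rate by its logarithm. The term becomes bounded at $\log^*n-O(1)$ trees and not before. At the same point, credible intervals change from being unboundedly too short to being correct up to a constant. To our knowledge these are the first matching upper and lower bounds for BART that resolve its dependence on the number of trees on a Hölder class, and the first Hölder rate for BART without a logarithmic factor.

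The lower bound is the harder part. Heo and Jeong (2026) obtained a lower bound for BART by combining an approximation bound with control of the total number of leaves. That count is too crude here. We instead run an induction over the trees, ordered by their variances, in which the fit of the coarser trees forces a lower bound on the next variance.

Section 2 fixes the notation and Section 3 describes the model. Section 4 gives the contraction rates, Section 5 treats coverage and Section 6 discusses the scope of the results. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Conditional copula

We observe independent pairs $(X_i,U_i)$, $1\le i\le n$. The covariate has law $P_X$ on $[0,1]^d$, with a density bounded above and away from zero. Given $X_i=x$, the vector $U_i$ has copula density $c(\cdot\mid h(f_0(x)))$, where $h$ is a link function. The margins are thus known, as in the simulations of Basu et al. (2025). We write $p_v=c(\cdot\mid h(v))$, and $E_v$ for expectation under $p_v$.

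Throughout, $d$ is fixed, $0<\alpha\le1$, and $f_0$ lies in the Hölder ball
$$\|f_0\|_\infty\le B,\qquad |f_0(x)-f_0(x')|\le B|x-x'|^\alpha .$$
We measure error by
$$\|f-f_0\|=\int\min(|f-f_0|,1)\,dP_X .$$
For the copula families below, this bounds the integrated absolute error of the conditional Kendall's tau up to a constant. The usual Assouad argument (Tsybakov, 2009) gives the minimax lower bound $n^{-\alpha/(2\alpha+d)}$.

### 2.2 Loss-based BART

A regression tree $g(\cdot,T,M)$ partitions the cube by rules $x_j\le a$ and takes the value $\mu_\ell$ on the leaf $\ell$. Let $n_L(T)$ be its number of leaves, and let $\Delta(T)$ be the absolute difference between the numbers of leaves on the two sides of the root. The loss-based prior of Serafini et al. (2024), with $\omega>0$ and $\zeta\ge0$, has
$$\pi(n_L)\propto e^{-\omega n_L},\qquad \pi(\Delta\mid n_L)\propto e^{-\zeta\Delta},$$
and is uniform on shapes given $(n_L,\Delta)$. At each internal node we draw the splitting variable uniformly, and the threshold uniformly on the corresponding side of the node's cell. We do not require a minimum number of observations in a leaf.

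**Definition 2.1 (Size).** A *forest* is a sum of one or more regression trees. Its *size* is the smallest value of $\sum_t\log(et)\,n_L(T_t)$ over all such representations.

For a bounded number of trees, this weighted sum is comparable to the total number of leaves.

### 2.3 Iterated logarithms

Put $L_0(n)=n$, $L_{j+1}(n)=\max\{1,\log L_j(n)\}$ and $\log^*n=\min\{j:L_j(n)=1\}$. Along any sequence $m=m_n$, the quantity $L_m(n)$ is bounded if and only if $\log^*n-m$ is bounded above. Our rates are
$$\epsilon_{n,m}=\left(\frac{L_m(n)}{n}\right)^{\alpha/(2\alpha+d)} .$$

## 3 Conditional Copula Modelling

We study the hierarchical model
$$
\begin{aligned}
U_i\mid X_i,f&\sim p_{f(X_i)},\qquad f=\sum_{t=1}^m g(\cdot,T_t,M_t),\\
T_t&\sim\pi,\qquad \sigma_t\sim G,\qquad \mu_\ell\mid T_t,\sigma_t\sim\mathcal N(0,\sigma_t^2)\quad(\ell\text{ a leaf of }T_t),
\end{aligned}
$$
with all draws independent. The prior does not depend on $\alpha$.

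**Choice of link functions.** We use the links of Basu et al. (2025), listed in Table 1. The degrees of freedom of the Student-t copula are fixed. The table also gives $\beta(v)$, the probability of $[0,\frac12]^2$ under $p_v$. The Frank family is extended to $\theta=0$ by continuity.

| | Gaussian, Student-t | Clayton | Gumbel | Frank |
|---|---|---|---|---|
| $\theta=h(v)$ | $\tanh(v/2)$ | $e^v$ | $1+e^v$ | $v$ |
| $\beta(v)$ | $\frac14+\frac{\arcsin\theta}{2\pi}$ | $(2^{\theta+1}-1)^{-1/\theta}$ | $2^{-2^{1/\theta}}$ | $\frac14+\frac{\log\cosh(\theta/4)}{\theta}$ |

*Table 1: Copula families, links and quadrant probabilities.*

**Choice of $m$.** The following heuristic explains the role of $m$. Accuracy $\epsilon$ requires about $K=\epsilon^{-d/\alpha}$ leaves. Tuning a leaf of scale $\sigma$ to this accuracy lowers the log prior probability by about $\log(\sigma/\epsilon)$. A single tree has a scale of order one and so pays $K\log n$. With two trees, the first can use $K/\log n$ leaves and pay only $K$. Its residual exceeds $\epsilon$ by a power of $\log n$, so a second tree with that small scale pays $K\log\log n$. Continuing in this way, $m$ trees pay $KL_m(n)$. Equating this cost with $n\epsilon^2$ gives $\epsilon_{n,m}$.

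## 4 Posterior Contraction

We need three assumptions on the model and, for the lower bounds, one condition on the truth.

**Assumption 4.1.** The densities $p_v$ are positive and continuously differentiable in $v$, with score $\dot\ell_v=\partial_v\log p_v$. For every $R$ there is $\lambda>0$ such that $\sup_{|v-v'|\le R}E_v\exp(\lambda|\dot\ell_{v'}|)<\infty$. There is a statistic $S$ with values in $[0,1]$ whose mean $\beta(v)=E_vS$ has a continuous, positive derivative.

**Assumption 4.2.** For some $c,C>0$, we have $\pi(n_L\ge k)\le Ce^{-ck}$, and the complete binary shape with $k=2^j$ leaves has probability at least $e^{-Ck}$.

**Assumption 4.3.** For some $C$, we have $G([s,2s])\ge\exp(-Cs^{-d/\alpha})$ for all $0<s\le1$.

**Definition 4.1 (Roughness).** The function $f_0$ is *rough* if there are $C_1,\kappa>0$ such that
$$P_X(|F-f_0|\le r)\le C_1\,(rV^{\alpha/d})^\kappa \tag{1}$$
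for all $r>0$, all $V\ge1$ and all forests $F$ of size at most $V$.

Assumption 4.1 holds for all five families in Table 1, as we verify in Appendix D. It also holds for logistic regression and for Gaussian regression with known variance, so the theorems apply to those models too. The loss-based prior satisfies Assumption 4.2, because there are at most $4^k$ shapes with $k$ leaves. Assumption 4.3 always holds for a half-Cauchy prior on $\sigma_t$. For an inverse-gamma prior on $\sigma_t^2$ it holds when $\alpha\le d/2$, and hence whenever $d\ge2$.

Roughness says that $f_0$ is no easier to approximate than its smoothness suggests. It plays the role of self-similarity in Szabó et al. (2015). For $\alpha<1$, every Hölder function becomes rough, almost surely, after an arbitrarily small random perturbation. For $d=\alpha=1$, every non-constant real-analytic function on $[0,1]$ is rough. Both facts are proved in Appendix D.

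Below, $f$ denotes a posterior draw, and probabilities refer to the data and the draw jointly. The number of trees may depend on $n$. Constants and limits are uniform over all $f_0$ with given $B$ and, where roughness is assumed, given $C_1$ and $\kappa$.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold and let $m\le\log n$. There is a constant $C$ such that, with probability tending to one,*
$$\|f-f_0\|\le C\sqrt{\log(em)}\;\epsilon_{n,m}.$$
*The factor $\sqrt{\log(em)}$ can be omitted if $d=1$. It can be omitted for every $d$ if tree $t$ has the loss-based prior with penalty $\omega\log(et)$ in place of $\omega$.*

In these last two cases, any $m$ between $\log^*n$ and $\log n$ gives the exact minimax rate over the whole Hölder ball. Our main result concerns the original model, with identically distributed trees, in any dimension.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold, let $f_0$ be rough, and let $m\le\log^*n+m_0$ for a fixed integer $m_0\ge0$. Each of the following holds with probability tending to one.*

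1. *For a constant $C$, we have $C^{-1}\epsilon_{n,m}\le\|f-f_0\|\le C\epsilon_{n,m}$.*
2. *For any given $\delta>0$ and a constant $M=M(\delta)$,*
$$P_X\big(\epsilon_{n,m}/M\le|f-f_0|\le M\epsilon_{n,m}\big)\ge1-\delta .$$
3. *If $\log^*n-m\to\infty$, the ordered scales $\sigma_{(1)}\le\dots\le\sigma_{(m)}$ satisfy $\sigma_{(k)}\ge\epsilon_{n,m}L_{m-k}(n)^{b^k}$ for all $k$, where $b=\{\alpha/(4d)\}^3$.*

In particular, for every fixed $m$, the rate with $m+1$ trees is strictly faster than the rate with $m$ trees. Within the stated range, the minimax rate is attained exactly when $m\ge\log^*n-O(1)$.

Assumption 4.3 cannot simply be dropped. In the one case where the inverse-gamma prior violates it, additional trees do not improve the rate.

**Proposition 4.3.** *Let Assumptions 4.1 and 4.2 hold, let $\sigma_t^2$ be inverse-gamma, and let $d=1$ and $\alpha>1/2$. If $f_0$ is rough and $m$ is fixed, then $C^{-1}\epsilon_{n,1}\le\|f-f_0\|\le C\epsilon_{n,1}$ with probability tending to one.*

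*Proof.* These three results are proved in Appendix B. ∎

## 5 Coverage of Credible Intervals

Let $I_i$ be the equal-tailed 95% posterior interval for $f(X_i)$. For $\rho\ge1$, let $\rho I_i$ be the interval with the same midpoint and $\rho$ times the length, and put
$$\text{CI-cov}(\rho)=\frac1n\sum_{i=1}^n\mathbb I\{f_0(X_i)\in\rho I_i\}.$$
For $\rho=1$ this is the criterion of Basu et al. (2025), since equal-tailed intervals are equivariant under the link.

**Theorem 5.1.** *Let the assumptions of Theorem 4.2 hold.*

1. *Suppose that $m\ge\log^*n-m_0$. Then the length of $I_n$ has exact order $n^{-\alpha/(2\alpha+d)}$ in probability. For every $\delta>0$ there is a constant $\rho$ with $\liminf_n E\,\text{CI-cov}(\rho)\ge1-\delta$.*
2. *Suppose that $\log^*n-m\to\infty$. Then the length of $I_n$ is $o_P(\epsilon_{n,m})$, and $E\,\text{CI-cov}(\rho)\to0$ for every constant $\rho$.*

*Proof.* See Appendix C. ∎

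For the first part we show that most points lie in a leaf whose value can move by a fixed fraction of the error without losing much posterior density. For the second we relate the posterior spread to the covariance between the fit and the noise. This is an approximate, non-Gaussian form of the identity of Stein (1981). Below the threshold the posterior has too few fitted leaves for that covariance to be of the order of its error.

## 6 Conclusion

For rough Hölder functions and a suitable hyperprior, $\log^*n$ trees are necessary and sufficient, up to an additive constant, both for minimax estimation and for credible intervals of the right order of length. This number does not depend on the smoothness. It equals 3 at $n=200$ and is at most 4 for all $n\le10^{10^6}$. This is consistent with the observation of Basu et al. (2025) that ten trees did not improve on five. With a single covariate, Proposition 4.3 also gives a reason to prefer a half-Cauchy hyperprior to an inverse-gamma one.

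The results are asymptotic, so they do not certify a particular $m$ at a particular $n$. The inflation constant depends on the smoothness and roughness constants. We treat the exact posterior with known margins, and make no claim about rank-based pseudo-observations or about mixing of the sampler. We have not studied coverage when $m-\log^*n\to\infty$. For identically distributed trees and $d\ge2$, we do not know whether the factor $\sqrt{\log(em)}$ is needed outside the setting of Theorem 4.2.

## A Preparatory results

We take $n$ large and $m\le\log n$, and write
$$\gamma=\alpha/d,\quad L=L_m(n),\quad \epsilon=\epsilon_{n,m},\quad K=\epsilon^{-1/\gamma},\quad N=n\epsilon^2=LK\ge n^{1/3}.$$
Constants $c,C$ may change from line to line and never depend on $n$ or $m$. We write $|A|=P_X(A)$, $g_t$ for the $t$-th tree, and $z_\ell=\mu_\ell/\sigma_t$ for its standardised leaf values. Put
$$\xi_i=S(U_i)-\beta(f_0(X_i)),\qquad \psi_f=\beta(f)-\beta(f_0).$$
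The function $\psi_f$ has the sign of $f-f_0$, and $|\psi_f|\ge c\min(|f-f_0|,1)$.

Let $\mathbb P$ be the joint law of data generated from $f_0$ and one posterior draw. Let $\mathbb Q$ be the joint law of a prior draw and data generated from that draw. An event is *negligible* if its $\mathbb P$-probability is $O(n^{-a})$ for every $a$. All arguments in Appendices A and B also apply to the posterior based on $n-1$ observations, with $m$ and $\epsilon$ unchanged.

### A.1 Counting forests

**Lemma A.1.** *Any $k\ge1$ leaves of a tree are also leaves of a tree with at most $(4d+1)k$ leaves.*

*Proof.* Cut out the cell of their last common ancestor, using at most $2d$ splits. If $k>1$, apply that ancestor's rule and repeat on each side. This takes at most $2d(2k-1)+k-1$ splits. ∎

We call this *pruning* the tree to the chosen leaves. The other leaves of the new tree have value zero unless we say otherwise.

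A *level set of size $V$* is a set $\{F>f_0\}$ or $\{F<f_0\}$, where $F$ is a forest of size at most $V$. Let $\mathcal A_V$ be the class of differences of two such sets. It contains the level sets themselves.

**Lemma A.2.** *Fix $k\ge V\ge1$ points. The vectors of values at these points of forests of size at most $V$ lie in at most $(ek/V)^{CV}$ linear spaces, each of dimension at most $V$. The class $\mathcal A_V$ has VC dimension at most $CV$.*

*Proof.* The number of sequences of leaf counts $(k_t)$ with $\sum_t k_t\log(et)\le V$ is at most $e^{2V}\prod_t\{1-(et)^{-2}\}^{-1}\le Ce^{2V}$.

The partition of the points by one tree is determined by its shape, its splitting variables and the number of points in each leaf. Indeed, these data specify how many points go left at each node. A tree with $k_t$ leaves therefore induces at most $(4d)^{k_t}\binom{k+k_t}{k_t}\le(8edk/k_t)^{k_t}$ partitions. The inequality $x\log(y/x)\le y$ gives
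$$k_t\log(V/k_t)\le2k_t\log(et)+V(et)^{-2}.$$
Hence the product over $t$ is at most $(ek/V)^{CV}$. Given the partitions, the values depend linearly on at most $V$ leaf values.

Each linear space produces at most $(ek/V)^V$ patterns $\{F>f_0\}$, and likewise for $\{F<f_0\}$. So $\mathcal A_V$ has at most $(ek/V)^{CV}$ traces. This is less than $2^k$ once $k/V$ exceeds a constant. ∎

### A.2 Prior mass

**Lemma A.3.** *With prior probability at least $e^{-CN}$, we have $\|f-f_0\|_\infty\le C$ and $\|f-f_0\|_{L^2(P_X)}\le C\epsilon$.*

*Proof.* Let $J$ be the least integer with $2^{-\alpha J}\le\epsilon$. Then $2^{dJ}\le CK$ and $J\le6\log n$. Define
$$k_1=0,\qquad k_2=\min(J,\lceil6L\rceil),\qquad k_{t+1}=\min(J,\lceil e^{k_t/2}\rceil)\quad(t\ge2).$$
Since $e^{3y}\ge6e^y$ for $y\ge1$, induction gives $k_t\ge\min\{J,6L_{m+2-t}(n)\}$ for $2\le t\le m+1$. So there is a least $r\le m$ with $k_{r+1}=J$. The sequence $k_1,\dots,k_{r+1}$ is strictly increasing, and $k_t\ge t$ for $2\le t\le r$. Put $j_t=J-k_t$.

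Let $P_j$ denote averaging over dyadic cubes of side $2^{-j}$. Put $\bar g_t=P_{j_t}f_0-P_{j_{t+1}}f_0$ for $t<r$, and $\bar g_r=P_{j_r}f_0$. Their sum is $P_Jf_0$, which is uniformly within $C\epsilon$ of $f_0$. With
$$s_t=2^{-\alpha j_{t+1}},\qquad \eta_t=2^{-t-\alpha k_{t+1}},$$
we have $\|\bar g_t\|_\infty\le Cs_t$, $\sum_{t\le r}s_t\le C$ and $s_t\eta_t\le2^{-t}\epsilon$.

Represent $\bar g_t$ by the complete tree of depth $dj_t$ that halves the coordinates in turn. For $t\le r$, require that:

- $T_t$ has this shape and these splitting variables;
- every threshold is within $\eta_t^22^{-j_t}$ of its dyadic value;
- $\sigma_t\in[s_t,2s_t]$, and every leaf value is within $s_t\eta_t$ of its target.

The points sent to a wrong leaf have measure at most $C\eta_t^2$. Thus $\|g_t-\bar g_t\|_{L^2(P_X)}\le C2^{-t}\epsilon$ and $\|g_t\|_\infty\le Cs_t$.

We now bound the cost, meaning minus the log prior probability. Fewer than $2^{di}$ nodes halve a side for the $i$-th time. Each obeys its requirement with conditional probability at least $\eta_t^22^{i-j_t}/(2d)$. Each leaf value does so with probability at least $c\eta_t$. The shape costs at most $C2^{dj_t}$, and the scale at most $Cs_t^{-1/\gamma}=C2^{dj_{t+1}}$. So tree $t$ costs at most $C2^{dj_t}(t+k_{t+1})$. Since $e^{1/2}<2$, the total is at most
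$$CK\Big\{L+\sum_{t=2}^r2^{-k_t}\big(k_t+e^{k_t/2}+1\big)\Big\}\le CKL .$$

Finally, require each remaining tree to be a single leaf, with scale in $[1,2]$ and value within $\epsilon/m$ of zero. This costs $O(m\log n)=o(N)$. ∎

### A.3 Typical posterior draws

The next lemma is a standard device; see Ghosal et al. (2000), and Castillo (2008) for its use in lower bounds. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Lemma A.4.** *We have $H^2(p_v,p_{v'})\le C\min\{(v-v')^2,1\}$. There is a constant $C_0$ such that every event $E$ satisfies*
$$\mathbb P(E)\le e^{-N}+e^{C_0N}\mathbb Q(E).$$

*Proof.* Let $0<|v-v'|\le R$ and $Y=\log(p_v/p_{v'})$. Assumption 4.1 and Jensen's inequality bound the mean of $\exp(\lambda|Y|/|v-v'|)$ under both $p_v$ and $p_{v'}$. Hence
$$H^2(p_v,p_{v'})\le E_vY\le\int(p_v-p_{v'})Y\le\int\max(p_v,p_{v'})Y^2\le C(v-v')^2 .$$
Taylor's formula then gives $E_ve^{\lambda'Y}\le1+C(v-v')^2$ for $\lambda'=\lambda/(2R)$.

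Let $Z$ be the marginal likelihood divided by the likelihood at $f_0$. Restrict the integral defining $Z$ to the event of Lemma A.3 and apply Jensen's inequality. This gives $EZ^{-\lambda'}\le e^{CN}$ under the true law. So $\mathbb P(Z<e^{-C_0N})\le e^{-N}$ for a suitable $C_0$. The claim follows because $d\mathbb P/d\mathbb Q=1/Z$. ∎

Put $y_t=\log(\sigma_t/\epsilon)$. Call a leaf of tree $t$ *fitted* if $|f-f_0|\le\sqrt{\sigma_t\epsilon}$ on more than half of its $P_X$-mass.

**Lemma A.5.** *Outside a negligible event, the following hold.*

*(a) $\sum_tn_L(T_t)\le CN$ and $\sum_\ell z_\ell^2\le CN$.*

*(b) Every tree with $y_t>0$ has at most $CN/y_t$ fitted leaves.*

*(c) For $K\le V\le N\log n$ and $A\in\mathcal A_V$,*
$$\Big|\frac1n\sum_i\xi_i\mathbb I_A(X_i)\Big|\le C\sqrt{V/n}\,\max(|A|,\epsilon^2)^{1/3}.$$

*(d) For $N\le V\le N\log n$ and $A\in\mathcal A_V$, the same bound holds for $\big|\int_A\psi_f\,dP_X\big|$.*

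*Proof.* Part (a) follows from Lemma A.4 and Chernoff bounds for the leaf counts and for chi-squared variables.

For (b), work under the prior and condition on everything except the leaf values of tree $t$. Whether a leaf is fitted then depends only on its own value. Two values that both make it fitted differ by at most $2\sqrt{\sigma_t\epsilon}$, because the two corresponding subsets of the leaf intersect. So the leaves are fitted independently, each with probability at most $e^{-y_t/2}$. Their number $W_t$ therefore satisfies $E\,e^{y_tW_t/2}\le2^{n_L(T_t)}$. Now use (a), Markov's inequality, Lemma A.4 and a union bound over $t$.

For (c) and (d) we use the following inequality. It combines the entropy bound of Haussler (1995), Theorem 3.1 of Giné and Koltchinskii (2006) and the concentration inequality of Bousquet (2002). Let $(X_i,\xi_i)$ be i.i.d. with $|\xi_i|\le1$, and take a pointwise measurable class of sets of VC dimension $V'\ge1$. For $0<p\le1$, with probability at least $1-e^{-x}$,
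$$\sup_{|A|\le p}\Big|\frac1n\sum_i\xi_i\mathbb I_A(X_i)-E\,\xi_1\mathbb I_A(X_1)\Big|\le C(\sqrt{pw}+w),\qquad w=\frac{V'\log(e/p)+x}{n}.$$
Our classes are pointwise measurable, by rational approximation of thresholds and leaf values.

Apply this to $\mathcal A_V$ with $x=(C_0+1)V$, for integer $V$ and dyadic $p\in[\epsilon^2,1]$. There are at most $n^2$ such pairs, and for each the right side is at most $C\sqrt{V/n}\,p^{1/3}$. Under the true law the mean is zero, which gives (c). Under $\mathbb Q$, given $f$, the mean is $\int_A\psi_f\,dP_X$. For $V\ge N$, Lemma A.4 transfers this second deviation bound to $\mathbb P$. Subtracting (c) gives (d). ∎

We call the event on which (a)–(d) hold the *typical event*.

## B Proofs of the contraction results

### B.1 Proof of Theorem 4.1

On the typical event $f$ has size at most $CN\log(em)$. Apply Lemma A.5(d) to $\{f>f_0\}$ and $\{f<f_0\}$. This gives $\int|\psi_f|\,dP_X\le C\epsilon\sqrt{\log(em)}$, as required.

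If $d=1$, then $f$ is a single tree with at most $CN$ leaves, so it has size at most $CN$.

With penalties $\omega\log(et)$, the shape of tree $t$ in Lemma A.3 costs at most $Ct2^{dj_t}$, which that proof already allows. The geometric law of $n_L(T_t)$ gives
$$E\exp\{\tfrac\omega2\log(et)(n_L(T_t)-1)\}\le2 .$$
By Lemma A.4, $f$ again has size at most $CN$ outside a negligible event. ∎

### B.2 The ordering of the scales

We now work under the assumptions of Theorem 4.2 and on the typical event. The argument is deterministic.

Relabel the trees so that $\sigma_1\le\dots\le\sigma_m$. Let $E_k$ be the union of the unfitted leaves of trees $k,\dots,m$, with $E_{m+1}=\emptyset$. Let $F_k$ be the sum of trees $k+1,\dots,m$, each pruned to its fitted leaves, with $F_m=0$. Thus
$$f=g_1+\dots+g_k+F_k\quad\text{outside }E_{k+1}.$$

Put $\Lambda_k=L_{m-k}(n)$, so that $L=\Lambda_0\le\dots\le\Lambda_m=n$. Let $D$ be a large constant, and let $k_0$ be the least $k\ge0$ with $\Lambda_k\ge D^{k+1}$. Then
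$$\Lambda_k=e^{\Lambda_{k-1}}\quad\text{and}\quad\Lambda_{k-1}\ge D^k\qquad(k_0<k\le m).$$
For $k>m_0$, the number $\Lambda_k$ is at least the $(k-m_0-1)$-fold iterated exponential of $1$. Also $\Lambda_m=n\ge D^{m+1}$. Hence $k_0\le m$, and $k_0$ is bounded in terms of $m_0$ and $D$. If $L\ge D$, then $k_0=0$.

**Lemma B.1.** *If $D$ is large enough, the following hold for $k_0\le k\le m$.*

*(i) $|E_{k+1}|\le1/\Lambda_k$, and $y_j\ge b^j\Lambda_{j-1}$ for every $j>k$.*

*(ii) $F_k$ has size at most $N\Lambda_k^{-1/3}$, even if its trees keep the indices $k+1,\dots,m$.*

*(iii) For real $a$, the sets $\{f>f_0+a\}\setminus E_{k+1}$ and $\{f<f_0+a\}\setminus E_{k+1}$ are level sets of size $C(k+1)N$. For $1\le M\le1/\epsilon$,*
$$P_X(|f-f_0|>M\epsilon)\le\Lambda_k^{-1}+C(k+1)M^{-3/2}. \tag{2}$$

*Proof.* The constants $C$ in this proof depend on neither $D$ nor $k$. Take $D\ge b^{-4}$, so that $b^j\Lambda_{j-1}\ge\Lambda_{j-1}^{3/4}$ for $j>k_0$. Statement (i) is trivial for $k=m$. We show that (i) at $k$ implies (ii) and (iii) at $k$ and, if $k>k_0$, statement (i) at $k-1$.

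*Step 1: the coarse trees have few fitted leaves.* Each tree $j>k$ has a fitted leaf, since $|E_{k+1}|<1$. By Lemmas A.1 and A.5(b), the weighted number of leaves after pruning is at most
$$CN\sum_{j>k}\log(ej)\,\Lambda_{j-1}^{-3/4}\le CN\Lambda_k^{-1/2}\le N\Lambda_k^{-1/3}.$$
For $k=m$, the zero function has size $1\le Nn^{-1/3}$. This proves (ii).

*Step 2: accuracy outside $E_{k+1}$.* In the forest $g_1+\dots+g_k+F_k-a$, give a sufficiently large negative value to every leaf created by pruning. The resulting forest exceeds $f_0$ exactly on $\{f>f_0+a\}\setminus E_{k+1}$, and it has size at most $C(k+1)N$. The other sign is symmetric.

Take $a=M\epsilon$ and call this set $A$. Since $\psi_f\ge cM\epsilon$ on $A$, Lemma A.5(d) gives
$$M|A|\le C\sqrt{k+1}\,\max(|A|,\epsilon^2)^{1/3}.$$
As $\epsilon^2\le M^{-2}$, we obtain $|A|\le C(k+1)M^{-3/2}$. This proves (iii).

*Step 3: the next scale is large.* Let $k>k_0$ and put
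$$w=\Lambda_k^{b^k}\ge\exp(\Lambda_{k-1}^{3/4}).$$
The numbers $k+1$, $L$ and $D$ are all at most $\Lambda_{k-1}$. So for large $D$, the number $w$ exceeds any prescribed power of $C(k+1)L\Lambda_{k-1}$. We use this fact repeatedly.

Suppose that $\sigma_k<w\epsilon$. Put $q=\gamma/4$, so that $b=q^3$, and let $\lambda_i=\Lambda_k^{q^i}$ for $1\le i\le k+2$. Then
$$w\le\lambda_i\le\Lambda_k^{1/4},\qquad \lambda_i^\gamma=\lambda_{i+1}^4 .$$
Each point lies in exactly $k$ leaves of trees $1,\dots,k$. So at each point, one of the $k+1$ intervals $(\lambda_{i+1},\lambda_i]$ contains none of the corresponding values $|z_\ell|$. Fix an $i$ for which this happens on a set $\Omega$ with $|\Omega|\ge1/(k+1)$.

Let $F$ be $F_k$ plus trees $1,\dots,k$ pruned to their leaves with $|z_\ell|>\lambda_i$, omitting trees that have no such leaf. By Lemma A.5(a), $F$ has size at most
$$N\Lambda_k^{-1/3}+CkN\lambda_i^{-2}\le N/\lambda_i .$$
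On $\Omega\setminus E_{k+1}$, every omitted leaf has $|z_\ell|\le\lambda_{i+1}$. Hence $|f-F|\le k\sigma_k\lambda_{i+1}\le k\epsilon\lambda_{i+1}^2$ there.

Apply (2) with $M=\lambda_{i+1}^2$, which is allowed because $M\le n^{\gamma^2/8}\le1/\epsilon$. The exceptional set in (2) and $E_{k+1}$ have total mass at most $1/(2k+2)$. Combining this with roughness, and using $N^\gamma=L^\gamma/\epsilon$, we get
$$\frac1{2k+2}\le P_X\big(|F-f_0|\le(k+1)\epsilon\lambda_{i+1}^2\big)\le C_1\big\{(k+1)L^\gamma\lambda_{i+1}^{-2}\big\}^\kappa .$$
This is impossible, since $\lambda_{i+1}\ge w$. Therefore $y_k\ge\log w=b^k\Lambda_{k-1}$.

*Step 4: most of the next tree is fitted.* We now have $\sqrt{\sigma_k\epsilon}\ge\sqrt w\,\epsilon$. The unfitted leaves of tree $k$ thus have total mass at most $2P_X(|f-f_0|>\sqrt w\,\epsilon)$. By (2),
$$|E_k|\le3\Lambda_k^{-1}+C(k+1)w^{-3/4}\le\Lambda_{k-1}^{-1}.$$
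This completes (i) at $k-1$. ∎

### B.3 Proof of Theorem 4.2

*Upper bounds.* For $1\le M\le1/\epsilon$, take $k=\min(m,k_0+\lceil2\log M\rceil)$ in (2). Then $\Lambda_k\ge M^2$, and $k_0$ is bounded, so $P_X(|f-f_0|>M\epsilon)\le CM^{-4/3}$. Integrating gives
$$\|f-f_0\|\le C\epsilon,\qquad\int\min\{(f-f_0)^2,1\}\,dP_X\le C\epsilon^{4/3}. \tag{3}$$

*Lower bounds.* Fix $\delta\in(0,1)$. We claim that $f$ agrees with a forest of size at most $C_\delta K$ outside a set of mass $\delta/2$.

Suppose first that $L\ge\max(D,2/\delta)$. Then $k_0=0$, and $f=F_0$ outside $E_1$, which has mass at most $1/L$. Since $y_1\ge bL$, Lemmas A.5(b) and B.1(ii) give
$$\text{size of }F_0\le CN/(bL)+Ne^{-L/3}\le CK. \tag{4}$$
Otherwise $L$ is bounded in terms of $\delta$. In that case use $g_1+\dots+g_k+F_k$ with $k=\min(m,k_0+\lceil\log(2/\delta)\rceil)$. Its size is at most $C(k+1)LK\le C_\delta K$, and $|E_{k+1}|\le\delta/2$. This proves the claim.

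Since $K^\gamma=1/\epsilon$, roughness now gives
$$P_X(|f-f_0|\le\epsilon/M)\le\delta/2+C_1(C_\delta^\gamma/M)^\kappa .$$
Together with the upper bounds this proves parts 1 and 2. Part 3 is Lemma B.1(i) with $k=k_0=0$. ∎

### B.4 Proof of Proposition 4.3

Take $L=L_1(n)$ and $\epsilon=\epsilon_{n,1}$. The construction in Lemma A.3 with $r=1$ needs only $G([1,2])>0$. So Lemmas A.3–A.5 hold with this $\epsilon$, and Section B.1 gives $\|f-f_0\|\le C\epsilon$.

The variables $\sigma_t^{-2}$ have exponential tails. By Lemma A.4, all of them are at most $CN$ outside a negligible event. Since $\alpha>1/2$, it follows that $\sigma_t/\epsilon\ge c/(\sqrt n\,\epsilon^2)\ge n^{c'}$ for some $c'>0$. Each tree therefore has at most $CN/\log n=CK$ fitted leaves. Its unfitted leaves have mass at most $2P_X(|f-f_0|>n^{c'/2}\epsilon)=o(1)$.

Thus $f$ agrees with a forest of size $CK$ outside a set of mass $o(1)$, and (1) gives the lower bound. ∎

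## C Proof of Theorem 5.1

### C.1 Removing one observation

For a probability measure $\nu$ on $\mathbb R$, let $\nu^U(dv)\propto p_v(U)\,\nu(dv)$.

**Lemma C.1.** *Let $\bar H=\int H^2(p_v,p_{v_0})\,\nu(dv)$. Then $E_{v_0}\|\nu^U-\nu\|_{TV}^2\le10\bar H$. For every Borel set $A$,*
$$\Big|E_{v_0}\big[\{S-\beta(v_0)\}\,\nu^U(A)\big]-\operatorname{Cov}_\nu(\beta,\mathbb I_A)\Big|\le6\bar H .$$

*Proof.* Put $\bar p=\int p_v\,\nu(dv)$ and $t(U)=\|\nu^U-\nu\|_{TV}\le1$. By convexity, $H^2(\bar p,p_{v_0})\le\bar H$. Total variation is bounded by the Hellinger distance, so
$$\int t^2\bar p\le\int H^2(p_v,\bar p)\,\nu(dv)\le4\bar H .$$
Since $p_{v_0}\le2\bar p+2(\sqrt{p_{v_0}}-\sqrt{\bar p})^2$, the first claim follows.

The two terms in the second claim are the integrals of $\{S-\beta(v_0)\}\{\nu^U(A)-\nu(A)\}$ against $p_{v_0}$ and against $\bar p$. By the Cauchy–Schwarz inequality, their difference is at most
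$$\int t\,|p_{v_0}-\bar p|\le\Big\{2\int t^2(p_{v_0}+\bar p)\Big\}^{1/2}\bar H^{1/2}\le6\bar H . \qquad∎$$

From now on, $v_0=f_0(X_n)$, and $\nu$ is the law of $f(X_n)$ under the posterior based on the first $n-1$ observations. The full posterior law of $f(X_n)$ is then $\nu^{U_n}$. By (3) and Lemma A.4,
$$E\bar H\le C\epsilon^{4/3},\qquad E\|\nu^{U_n}-\nu\|_{TV}\to0. \tag{5}$$
Since $X_n$ is independent of the first $n-1$ observations, part 2 of Theorem 4.2 and (5) give the following. For a draw $v$ from either $\nu$ or $\nu^{U_n}$,
$$|v-v_0|/\epsilon\ \text{ and its reciprocal are bounded in probability.} \tag{6}$$
In particular, $I_n$ has length $O_P(\epsilon)$. By exchangeability, $E\,\text{CI-cov}(\rho)=P(v_0\in\rho I_n)$.

### C.2 Coverage at the threshold

Here $L$ is bounded, so $N\le CK$, and $m\to\infty$. Steps 1 and 2 concern the posterior based on $n-1$ observations. Fix $\delta>0$.

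*Step 1: most points lie in a free leaf.* For constants $k,R,\eta$ chosen below, call a leaf *small* if its mass is at most $R/K$. Call it *free* if it is small, belongs to one of the $k$ trees of smallest scale, and has scale at least $\eta\epsilon$. Being free does not depend on the leaf values.

Work on the typical event. Choose $M$ with $P_X(|f-f_0|>M\epsilon)\le\delta$. Let $F$ be $F_k$ plus the first $k$ trees pruned to their leaves that are not small. Each tree has at most $K/R$ such leaves, so $F$ has size at most
$$N\Lambda_k^{-1/3}+Ck^2K/R .$$
Choose the constant $k\ge k_0$ large, and then $R$ large. We can thus ensure that $|E_{k+1}|\le\delta$ and, by (1), that $P_X\{|F-f_0|\le(M+1)\epsilon\}\le\delta$.

Consider a point outside $E_{k+1}$ that lies in no free leaf. There $|f-F|\le\eta\epsilon\sum|z_\ell|$, where the sum is over the small leaves of the first $k$ trees that contain the point. The square of this bound has integral at most $\eta^2\epsilon^2k(R/K)CN$. For small $\eta$, the bound is therefore at most $\epsilon$ outside a set of mass $\delta$.

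Adding the four exceptional masses, we find that the free leaves cover all but $4\delta$ of $P_X$.

*Step 2: most free leaves can move.* Let $s=\iota\epsilon$ for a small constant $\iota$. Call a leaf *stiff* if adding $s$ to its value multiplies the product of the prior density and the likelihood by less than $1/2$.

Under $\mathbb Q$, condition on the covariates, all partitions, all scales, and the leaf values outside tree $t$. The blocks $(\mu_\ell,(U_i)_{X_i\in\ell})$ are then independent over the leaves of tree $t$. If $q(\mu,u)$ is the density of one block, then $q(\mu+s,u)$ is also a density. By Lemma A.4, their squared Hellinger distance is at most $s^2/(4\sigma_t^2)+Cn_\ell s^2$, where $n_\ell$ is the number of covariates in $\ell$. The probability that $\ell$ is stiff is at most $(1-2^{-1/2})^{-2}$ times this quantity.

If $\sigma_t\ge\eta\epsilon$ and $n_L(T_t)\le CN$, these probabilities sum to at most $C_\eta\iota^2N$. The probability of at least $x=\delta K/(kR)$ stiff leaves is then at most $(eC_\eta\iota^2N/x)^x$. Since $N\le CK$, this is at most $e^{-(C_0+1)N}$ for small $\iota$.

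Apply Lemma A.4 and a union bound over $t$. Outside a negligible event, the stiff free leaves have total mass at most $kxR/K=\delta$.

*Step 3: the interval is not short.* Let $r$ be the posterior probability that $X_n$ lies in no free leaf, or that the first free leaf containing it is stiff. Steps 1 and 2 give $Er\le5\delta+o(1)$.

Adding $s$ to the value of that first free leaf is an injective map, and it preserves Lebesgue measure on the leaf values. It raises $f(X_n)$ by $s$. So every interval $I$ satisfies
$$\nu(I+s)\ge\tfrac12\{\nu(I)-r\}.$$
If $I$ is shorter than $s$, then $I$ and $I+s$ are disjoint, and hence $\nu(I)\le(2+r)/3$. This is at most $5/6$ when $r\le1/2$. By (5), $I_n$ has length at least $\iota\epsilon$ with probability at least $1-10\delta-o(1)$.

By (6), there is $M'$ such that $I_n$ meets $[v_0-M'\epsilon,v_0+M'\epsilon]$ with probability at least $1-\delta-o(1)$. On both events, $v_0\in\rho I_n$ for $\rho=1+2M'/\iota$. Since $\delta$ is arbitrary, part 1 follows. ∎

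### C.3 Failure below the threshold

Here $L\to\infty$, so $k_0=0$. Fix a real $a$. For a draw from the full posterior, put
$$A_k=\{f>f_0+a\epsilon\}\setminus E_{k+1},\qquad0\le k\le m .$$
These sets increase to $A_m=\{f>f_0+a\epsilon\}$. On the typical event, $A_0$ is a level set of size $CK$, by the count in (4). For $k\ge1$, the set $A_k\setminus A_{k-1}$ belongs to $\mathcal A_{C(k+1)N}$ and has mass at most $1/\Lambda_{k-1}$. Lemma A.5(c) therefore gives
$$\Big|\frac1n\sum_i\xi_i\mathbb I_{A_m}(X_i)\Big|\le C\epsilon\Big\{L^{-1/2}+\sum_{k=1}^m\sqrt{k+1}\,\Lambda_{k-1}^{-1/3}\Big\}\le C\epsilon L^{-1/3}.$$

The left side is always at most one, so the negligible event does not affect the order of its mean. Taking expectations and using exchangeability, we get $E[\xi_n\,\nu^{U_n}(v>v_0+a\epsilon)]=o(\epsilon)$. Let $v,v'$ be independent draws from $\nu$. Lemma C.1 and (5) now yield
$$E\big[\{\beta(v')-\beta(v)\}\,\mathbb I\{v\le v_0+a\epsilon<v'\}\big]=E\operatorname{Cov}_\nu\big(\beta,\mathbb I_{(v_0+a\epsilon,\infty)}\big)=o(\epsilon).$$

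The integrand is non-negative. For $a'>a$, it is at least $c(a'-a)\epsilon$ on the event $\{v\le v_0+a\epsilon,\ v'>v_0+a'\epsilon\}$. That event therefore has probability tending to zero. Using (6) and a finite grid of values of $a$, we conclude that $v-v'=o_P(\epsilon)$. By (5), the same holds for two draws from $\nu^{U_n}$.

Two such draws differ by at least the length of $I_n$ with conditional probability at least $0.025^2$. Hence that length is $o_P(\epsilon)$. If $v_0\in\rho I_n$, a draw lies within $\rho$ times that length of $v_0$ with conditional probability at least $0.95$. By (6), it follows that $P(v_0\in\rho I_n)\to0$. ∎

## D Verification of the conditions

### D.1 The five copula families

Take $S$ to be the indicator of $[0,\frac12]^2$. The functions $\beta$ in Table 1 have positive derivatives. For the Clayton and Frank families, this is because $\log(2^{\theta+1}-1)$ is strictly concave, $\log\cosh(\theta/4)$ is strictly convex, and both vanish at zero. It remains to bound the scores.

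*Gaussian and Student-t.* Let $Z_1,Z_2$ be the normal or Student-t quantiles of the two components of $U$, and put
$$W_v=\frac{(Z_1+Z_2)^2}{2(1+\theta)}+\frac{(Z_1-Z_2)^2}{2(1-\theta)} .$$
Since $|\partial_v\log(1\pm\theta)|\le1$, we have $|\partial_vW_v|\le W_v$. The Student-t score is therefore bounded. The Gaussian score satisfies $|\dot\ell_{v'}|\le1+W_{v'}\le1+e^RW_v$ for $|v-v'|\le R$, and $W_v$ is $\chi^2_2$ under $p_v$.

*Frank.* The density is
$$e^{-\theta(u_1+u_2)}\int_0^1e^{-\theta s}ds\,\Big\{\int_{u_1}^{u_1+u_2}e^{-\theta s}ds+\int_{u_2}^1e^{-\theta s}ds\Big\}^{-2},$$
so $|\dot\ell_v|\le7$.

*Clayton.* Put $w_j=-\log u_j$, with $w_1\ge w_2$ by symmetry, and let $Q=e^{\theta w_1}+e^{\theta w_2}-1$. Then
$$\dot\ell_v=\frac\theta{1+\theta}+\frac{\log Q}\theta-\frac{\sum_jw_je^{\theta w_j}}Q-\theta\,\frac{(w_1-w_2)(e^{\theta w_1}-e^{\theta w_2})+w_1+w_2}Q .$$
Since $e^{\theta w_1}\le Q\le e^{\theta(w_1+w_2)}$, we get
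$$|\dot\ell_v|\le\theta|w_1-w_2|+C(1+w_1+w_2).$$

*Gumbel.* With $Q=(w_1^\theta+w_2^\theta)^{1/\theta}$,
$$\frac{\dot\ell_v}{\theta-1}=\log\frac{w_1w_2}{Q^2}+\frac1{Q+\theta-1}+\Big(1-2\theta-Q+\frac Q{Q+\theta-1}\Big)\partial_\theta\log Q .$$
Here $|\partial_\theta\log Q|\le\theta^{-2}\log2$ and $w_1\le Q\le2^{1/\theta}w_1$. Hence
$$|\dot\ell_v|\le\theta|\log(w_1/w_2)|+C(1+w_1+w_2).$$

In the last two families, $w_1+w_2$ is a sum of two standard exponential variables. The first term of each bound is at most $|\log\{\phi(u_1)/\phi(u_2)\}|$, where $\phi$ is the Archimedean generator. It has exponential tails under $p_v$, uniformly in $v$, because $\phi(u_1)/\{\phi(u_1)+\phi(u_2)\}$ is uniformly distributed (Genest and Rivest, 1993). Changing $v$ by at most $R$ changes $\theta$ by a factor of at most $e^R$. Assumption 4.1 follows.

### D.2 Rough functions

Let $\varphi(y)=\prod_iy_i(1-y_i)$ on $[0,1]^d$, and let $\varphi=0$ elsewhere.

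**Lemma D.1.** *(a) Let $\alpha<1$, let $g$ be $\alpha$-Hölder and let $a>0$. If the $\chi_{jk}$ are independent and uniform on $[-1,1]$, then*
$$f_0(x)=g(x)+a\sum_{j\ge0}2^{-\alpha j}\sum_{k\in\{0,\dots,2^j-1\}^d}\chi_{jk}\,\varphi(2^jx-k)$$
*is $\alpha$-Hölder, and it is almost surely rough with $\kappa=1/(d+4)$.*

*(b) If $d=\alpha=1$, every non-constant real-analytic function on $[0,1]$ is rough.*

*Proof.* (a) Level $j$ is bounded by $a2^{-\alpha j}$ and has Lipschitz constant $Ca2^{(1-\alpha)j}$. This gives the Hölder property.

Fix $V\in\{1,2,4,\dots\}$ and $\delta\in\{\frac12,\frac14,\dots\}$. Let $j$ be minimal with $J=2^{dj}\ge AV/\delta^2$, where $A$ is a large constant. Fix $y\in[\delta,1-\delta]^d$ and condition on all other levels. The values of $f_0$ at the $J$ points $2^{-j}(k+y)$ are then independent, and each is uniform on an interval of half-length $w=a2^{-\alpha j}\varphi(y)$. Put $\eta=\delta^2/(36e^6)$. Call $y$ *bad* if some forest of size at most $V$ is within $\eta w$ of $f_0$ at $\delta J$ of these points.

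There are at most $(e/\delta)^{\delta J}$ choices of the points. For large $A$, Lemma A.2 gives at most $e^{\delta J}$ linear spaces. Fix one of each. The vectors in the space that could be within $\eta w$ of $f_0$ at the chosen points form a set of diameter at most $4w$ in the maximum norm. By a volume argument, this set is covered by $(9/\eta)^V$ cubes of half-side $\eta w$. Since $V\le\delta J/2$,
$$P(y\text{ is bad})\le(e^2/\delta)^{\delta J}(9/\eta)^V(2\eta)^{\delta J}\le(6e^2\sqrt\eta/\delta)^{\delta J}\le e^{-V/\delta}.$$

By Markov's inequality, the bad $y$ have Lebesgue measure at most $\delta$, except with probability $\delta^{-1}e^{-V/\delta}$. These probabilities are summable over $(V,\delta)$. So almost surely the bound holds for all $V$ and all $\delta$ below a random threshold.

Finally, $\eta w\ge c\delta^{d+4}V^{-\gamma}$. Integrating over $y$ gives
$$P_X(|F-f_0|\le c\delta^{d+4}V^{-\gamma})\le C\delta$$
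for every forest $F$ of size at most $V$. This implies (1) with a finite $C_1$.

(b) The derivative $f_0'$ has finitely many zeros, each of finite order. Hence $P_X(|f_0'|\le\eta)\le C\eta^c$. A forest of size at most $V$ is a step function with at most $V$ pieces, so
$$P_X(|F-f_0|\le r)\le C\eta^c+CVr/\eta .$$
Taking $\eta=\sqrt{rV}$ gives (1). ∎
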